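# On the Minimization of Classification Calibrated Surrogates in Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Nielsen (2008) gave an algorithm, ULS, that minimizes every strictly convex, differentiable, classification calibrated surrogate, and showed that it can sustain edges above $\eta$ for only $O(\eta^{-2})$ iterations. We determine the right exponent. On any fixed sample, whatever the order in which single features are picked, at most $O(\eta^{-1}\log(1/\eta))$ iterations have an edge above $\eta$ for the exponential and logistic losses. This is tight, logarithm included. More generally, the exponent is $q\in[1,2)$ when the curvature of the loss scales as the $q$-th power of its derivative. We need neither a weak learning assumption nor the existence of a minimizer. We also prove that each pass over the features automatically satisfies a weak learning inequality, with one constant for all differentiable convex calibrated losses. This gives optimal rates in the convergence theorem of ULS.

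## 1 Introduction

Boosting builds a linear separator by minimizing a convex surrogate of the empirical risk, a few coefficients at a time. Bartlett *et al.* [2] identified the surrogates for which this is statistically sound. Building on [4], Nock and Nielsen [12] gave a single algorithm, ULS, for all those that are strictly convex and differentiable. Their result has two halves. First, ULS converges to the optimum as long as every feature keeps being visited. Second, under a weak learning assumption (WLA) that keeps the unnormalized edges above $\eta$, it stops within $O(\eta^{-2})$ iterations. They point out that this bound is not optimal.

The exponent 2 persists in later extensions [9], and the better rates we know of restrict the order of the features or the loss. If the feature of largest edge is always picked, the exponential and logistic risks converge at rate $O(1/k)$, with a constant that depends on the sample [11, 15]. The rates of [6, 8] need a minimizer and a controlled order. Wang [18] dispenses with the minimizer for the two alternating blocks of matrix scaling. For unrestricted orders, convergence is known [3, 7], and Güntürk and Thao [5] count the large steps of orthogonal projections, which covers the squared loss. The losses of boosting are harder, because their optimum may lie at infinity, where the curvature vanishes at different speeds on different examples.

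We improve both halves of [12] for unrestricted orders. Theorem 1 adds rates to the convergence statement, for a larger set of losses. Theorem 2, our main result, replaces the exponent 2 by the optimal one. As in [11, 15], the constants depend on the sample.

Sections 2 and 3 set up the problem. Section 4 gives both theorems and proves the first. Sections 5 and 6 prove the second, and Section 7 gives lower bounds.

## 2 Preliminary definitions

We have $m$ examples $(o_i,y_i^*)$, with $y^*_i=\pm1$, and $T$ features $h_t$. The matrix $M$ has entries $-y_i^*h_t(o_i)$ and columns $m_t$. We discard zero columns and scale the others to Euclidean norm $\|m_t\|=1$, which changes edges only by constant factors. Coefficients $\alpha\in\mathbb R^T$ give the *margins* $x=-M\alpha$. A loss $\psi$ gives the surrogate risk and the *weights*
$$\varepsilon(x)\doteq\sum_i\psi(x_i),\qquad w_i\doteq-\psi'(x_i).$$
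The infimum $\varepsilon^*$ of the risk over $\alpha$ need not be attained.

The interval $[a,b)$ consists of steps $a,\dots,b-1$, which lead from $x_a$ to $x_b$. The letter $C$ denotes constants that may change from line to line, and $\asymp$ means equality up to such constants.

We call $f(x)=\sum_if_i(x_i)$ *separable* if each $f_i$ is convex, differentiable and bounded below. The *slope* of a unit vector $u$ at $x$ is $|\langle u,\nabla f(x)\rangle|$. For a finite set $\mathcal U$ of unit vectors, $\chi(\mathcal U)\ge1$ is the largest norm $\|Q^{-1}\|_{\infty\to1}$ over the invertible square submatrices $Q$ of the matrix with rows $\mathcal U$.

## 3 Losses and surrogates

**Definition 1** *A Differentiable Convex Loss (DCL) is a convex differentiable $\psi:\mathbb R\to\mathbb R_+$ with $\psi'(0)<0$.*

These are the differentiable convex calibrated losses [2]. Whenever $\varepsilon(x)\le\varepsilon(0)$, all margins lie in the interval $\mathbb I\doteq\{z:\psi(z)\le m\psi(0)\}$. It is bounded below, and it is unbounded only if $\psi$ is nonincreasing.

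**Definition 2** *A DCL has order $q\in[1,2)$ if it is $C^2$, $\psi'<0$, and $\psi''\asymp|\psi'|^q$ on every half-line $[z,\infty)$.*

Integrating with respect to $|\psi'|$, such a loss satisfies
$$\psi-\inf\psi\asymp|\psi'|^{2-q}\quad\text{on }\mathbb I. \tag{1}$$

| Loss | $q$ | Iterations of edge $>\eta$ | $\varepsilon-\varepsilon^*$ after $k$ sweeps |
|---|---|---|---|
| exponential, logistic | $1$ | $\Theta(\eta^{-1}\log(1/\eta))$ | $\Theta(1/k)$ |
| Matsushita, $\sqrt{1+z^2}-z$ | $3/2$ | $\tilde\Theta(\eta^{-3/2})$ | $\Theta(k^{-1/3})$ |
| signature $(x(1-x))^\upsilon$ of [12] | $2-\upsilon$ | $\tilde\Theta(\eta^{\upsilon-2})$ | $\Theta(k^{-\upsilon/(2-\upsilon)})$ |

Table 1: worst-case orders given by Theorems 1–3. The tilde hides one factor $\log(1/\eta)$.

## 4 ULS: rates without a weak learning assumption

> **Algorithm 1:** ULS$(M,\psi)$ [12]
>
> Set $\alpha_1=0$. For $j=1,2,\dots$:
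>
> **[WU]** Let $x_j$ and $w_j$ be the margins and weights of $\alpha_j$.
>
> Pick any nonempty set of features $\mathcal T_j$.
>
> **[LC]** Obtain $\alpha_{j+1}$ by changing the coefficients in $\mathcal T_j$ so that $\langle m_t,w_{j+1}\rangle=0$ for all $t\in\mathcal T_j$.

Step [LC] minimizes the risk over the chosen coefficients. A *run* is any sequence of iterations in which it is solved. The *edge* is $e_j\doteq\max_{t\in\mathcal T_j}|\langle m_t,w_j\rangle|$. A *sweep* is an interval, of any length, whose features span the column space of $M$.

In the next two Lemmas, $f$ is separable and $\chi=\chi(\mathcal U)$. The first is a nonlinear form of the bound of Stewart and Todd on scaled projections [14, 16].

**Lemma 1** *Let $V$ be spanned by vectors of $\mathcal U$, and let $\mathcal A$ be a translate of $V$. There is $g^*\perp V$ such that, for all $x\in\mathcal A$ and all $S\subseteq\mathcal U$ with span $V$,*
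$$\|\nabla f(x)-g^*\|_1\le\chi\max_{u\in S}|\langle u,\nabla f(x)\rangle|.$$

**Proof:** For $x,x'\in\mathcal A$, put $v=x-x'$ and $g=\nabla f(x)-\nabla f(x')$. Consider the vectors $p$ such that $\langle u,p\rangle=\langle u,g\rangle$ for $u\in S$, $p_iv_i\ge0$ for all $i$, and $p_i=0$ when $v_i=0$. This polyhedron contains $g$. It is bounded, since $\sum_i|p_i||v_i|=\langle g,v\rangle$, so $\|\cdot\|_1$ is maximal at a vertex. The nonzero coordinates of a vertex solve an invertible square subsystem of the equations. Hence $\|g\|_1\le\chi\max_{u\in S}|\langle u,g\rangle|$.

Now let $x'$ minimize $f+\|\cdot\|/n$ on $\mathcal A$. Slopes along $V$ at $x'$ are at most $1/n$. By the inequality just proved, these gradients form a Cauchy sequence as $n\to\infty$. Their limit is the required $g^*$. □

The second Lemma uses an induction familiar from products of projections [1, 10]. Its constant does not involve $f$.

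**Lemma 2** *For $a\le j<b$, suppose that $x_{j+1}-x_j\in\mathrm{span}(S_j)$, where the vectors of $S_j\subseteq\mathcal U$ have slope at most $\eta$ at both $x_j$ and $x_{j+1}$. If $\bigcup_jS_j$ has rank $r$, then*
$$\|\nabla f(x_b)-\nabla f(x_a)\|_1\le((3\chi)^r-1)\eta.$$

**Proof:** The case $r=0$ is trivial. Otherwise, let $p$ be the first index such that $S_a\cup\dots\cup S_p$ has rank $r$. For $j\le p$, induction applied to $x_a,\dots,x_j$ shows that the vectors of $S_j$ have slope at most $(3\chi)^{r-1}\eta$ at $x_a$. Lemma 1 gives $\|\nabla f(x_a)-g^*\|_1\le\chi(3\chi)^{r-1}\eta$. Reversing time gives the same bound at $x_b$, with the same $g^*$. Finally, $2\chi(3\chi)^{r-1}\le(3\chi)^r-1$. □

**Theorem 1** *Let $M$ have rank $r$, and let $\gamma_M\doteq(3\chi(\{m_t\}))^{-r-1}$. For every DCL there is $w^*\in\mathrm{Ker}\,M^\top$ such that, in every run:*

*(a) each sweep $[a,b)$ contains an edge at least $\gamma_M\max_{a\le j\le b}\|w_j-w^*\|_1$;*

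*(b) if there are infinitely many disjoint sweeps, then $w_j\to w^*$ and $\varepsilon(x_j)\to\varepsilon^*$;*

*(c) if $\psi'$ is Lipschitz on $\mathbb I$ and $\psi-\inf\psi\le C|\psi'|^p$ there, with $0<p\le1$, then $\varepsilon-\varepsilon^*=O(k^{-p/(2-p)})$ after $k$ disjoint sweeps. The constant depends only on $M$ and $\psi$.*

**Proof:** Take $w^*=-g^*$, where Lemma 1 is applied to $\varepsilon$ on the column space. If $\eta$ is the largest edge of a sweep, Lemma 2 shows that all its features have slope at most $(3\chi)^r\eta$ throughout it. Lemma 1 gives (a).

On $\mathbb I$, $\psi'$ is monotone, continuous and bounded, hence uniformly continuous. Going downhill along a feature that realizes $e_j$, the slope therefore stays above $e_j/2$ over a distance bounded below in terms of $e_j$. Since the risk is bounded below, $e_j\to0$. If $\psi'$ is Lipschitz, iteration $j$ gains at least $e_j^2/C$.

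Put $\psi_i(z)=\psi(z)+w_i^*z$. All margin vectors are orthogonal to $w^*$, so
$$\varepsilon(x)-\varepsilon^*\le\sum_i(\psi_i(x_i)-\inf\psi_i).$$
If $w_i^*\neq0$, then $x_i$ is bounded on $\{\varepsilon\le\varepsilon(0)\}$. Indeed, either $\mathbb I$ is bounded, or $w^*\ge0$ and we use $\langle w^*,x\rangle=0$. As $w^*$ is a limit of weights from this set, $\psi_i'$ has a zero, and by convexity the $i$-th term is at most $C|w_i-w_i^*|$. If $w_i^*=0$, the term is $\psi(x_i)-\inf\psi$, which tends to 0 with $w_i$. With (a), this proves (b).

In case (c) we get $\varepsilon-\varepsilon^*\le C\|w-w^*\|_1^p$. So each sweep lowers the gap $\Delta$ by at least $\Delta^{2/p}/C$, and raises $\Delta^{1-2/p}$ by at least a constant. □

By (1), a loss of order $q$ has $p=2-q$. For linearly separable samples and nonincreasing losses, $w^*=0$ and (a) is a WLA. In general, (a) is an analogue for arbitrary orders of Telgarsky's generalized weak learning rate [15]. Part (b) is known in substance [3, 7].

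Theorem 1 leaves open how many substantial iterations can occur inside the sweeps. Our main result bounds them, even if no sweep is ever completed.

**Theorem 2** *Let $\psi$ have order $q$. For every $M$ there is a constant $C$ such that, in every run with $|\mathcal T_j|=1$ and for every $0<\eta\le1/2$,*
$$\#\{j:e_j>\eta\}\le C\,\eta^{-q}\log(1/\eta).$$

Theorem 2 of [12] bounds the number of iterations by $O((a_Za_\gamma)^{-2})$, where $a_Za_\gamma$ is a lower bound on the average edge. Integrating our bound over $\eta\ge a_Za_\gamma/2$ gives $(a_Za_\gamma)^{-q}$, up to a squared logarithm.

## 5 Paths, layers and lengths

We first bound the length of a path when each coordinate has roughly constant curvature. The bound must be independent of the ratios between these curvatures.

Fix a finite set $\mathcal D$ of unit vectors and a separable $C^2$ function $f$. A *$\zeta$-path* is a finite sequence in which each step $x_{j+1}-x_j$ is parallel to some $u\in\mathcal D$ whose slope at $x_{j+1}$ is at most $\zeta$. The *edge* of the step is the slope of $u$ at $x_j$. On a given interval, define:

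- $\Lambda(\tau)$, the total length of the steps of edge $>\tau$;
- $\Gamma(\tau)$, the total decrease of $f$ over the steps of edge $\le\tau$.

For any $L>0$, we can *cut* the interval greedily into at most $1+\Lambda(\tau)/L$ pieces with $\Lambda(\tau)\le L$ each, separated by single steps of edge $>\tau$.

In the manner of layered least squares [17], partition the coordinates into $K$ *layers*, with $d_1\ge\dots\ge d_K>0$ and
$$d_k/A\le f_i''\le Ad_k\quad\text{for $i$ in layer }k. \tag{2}$$
Put $d_0=\infty$ and $d_{K+1}=0$. Let $W_k$ be the space of vectors that vanish on layers $<k$, and let $v_{(k)}$ be the restriction of $v$ to layer $k$. In this section, constants depend only on $\mathcal D$, $A$ and the partition.

We enlarge $\mathcal D$ to a finite set $\mathcal U$ of unit vectors, called *directions*. For $k=1,\dots,K$ in turn, add a basis of $\mathrm{span}(S)\cap W_{k+1}$ for every set $S$ of current directions in $W_k$. All additions from stage $k$ on lie in $W_{k+1}$. Since $\mathcal U$ is finite, every $S\subseteq\mathcal U\cap W_k$ then satisfies:

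**(P1)** $\mathrm{span}(S)\cap W_{k+1}$ is spanned by directions. Any unit vector of $\mathrm{span}(S)$ has slope at most $C$ times the largest slope in $S$.

**(P2)** Any $v\in\mathrm{span}(S)$ is within $C\|v_{(k)}\|$ of its orthogonal projection on $\mathrm{span}(S)\cap W_{k+1}$.

Along a direction, the second derivative varies by a factor at most $A^2$, and it is at least $d_k/C$ for directions outside $W_{k+1}$. Hence:

**(P3)** A step of edge $e\ge C\zeta$ and length $l$ decreases $f$ by at least $el/C$. If its direction is outside $W_{k+1}$, then $l\le Ce/d_k$.

The next Lemma replaces all the steps of small edge by one move that leaves the first layers fixed.

**Lemma 3** *Let $1\le k\le K+1$ and $\tau\ge\zeta$, $\tau>0$. Suppose $\Lambda(\tau)\le\tau/d_k$ on $[a,b)$, and put $\rho=\Lambda(\tau)+\tau/d_{k-1}$. There is a vector $z$, spanned by directions of $W_k$ with slope at most $C\tau$ at $x_a$, such that*
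$$\|\nabla f(x_a+z)-\nabla f(x_a)\|\le C\tau, \tag{3}$$
$$\|x_b-x_a-z\|\le C\rho, \tag{4}$$
$$|\Gamma(\tau)-f(x_a)+f(x_a+z)|\le C\tau\rho. \tag{5}$$
*In particular, the partial derivatives in layers $\ge k$ vary by at most $C\tau$ over the interval. The lower bound in (2) is needed only for layers $<k$.*

**Proof:** We first split the interval into steps of edge $>\tau$ and pieces $[a_p,b_p)$. Each piece will have a vector $z_p$ satisfying the conclusion with $\tau/d_{k-1}$ in place of $\rho$.

For $k=1$, the pieces are the single steps of edge $\le\tau$, and $z_p$ is the step itself. Lemma 2 gives (3).

For $k>1$, cut with $L=\tau/d_{k-1}$. On each piece, induction gives a vector $\tilde z\in\mathrm{span}(S)$, where $S\subseteq W_{k-1}$ has slopes at most $C\tau$. By (2) and (3), $\|\tilde z_{(k-1)}\|\le CL$. Let $z_p$ be the projection of $\tilde z$ on $\mathrm{span}(S)\cap W_k$. By (P2), it is within $CL$ of $\tilde z$. Replacing $\tilde z$ by $z_p$ thus changes the gradient by at most $C\tau$, and $f$ by at most $C\tau L$. By (P1), $z_p$ is as required.

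Now let $y_p=x_a+\sum_{p'<p}z_{p'}$ and $z=\sum_pz_p$. The errors of the pieces and the lengths of the separating steps sum to at most $C\rho$. This gives (4), and $\|y_p-x_{a_p}\|\le C\rho\le C\tau/d_k$. A shift of this size changes the partial derivatives in layers $\ge k$ by at most $C\tau$. So the directions used by $z_p$ have slope at most $C\tau$ at $y_p$ and $y_{p+1}$. Lemma 2 yields $\|\nabla f(y_p)-\nabla f(x_a)\|\le C\tau$ for all $p$. This proves (3) and the claim on slopes at $x_a$.

For (5), let $g(x)=\sum_i(f_i(x_i)-f_i'(x_{a,i})x_i)$, summed over layers $\ge k$. We must compare
$$\sum_p\,[f(x_{a_p})-f(x_{a_p}+z_p)]\quad\text{with}\quad f(x_a)-f(x_a+z).$$
Their difference is unchanged when $f$ is replaced by $g$. It then telescopes into increments of $g$ from $x_a$ to $x_{a_1}$, from each $x_{a_p}+z_p$ to $x_{a_{p+1}}$, and from the last $x_{a_p}+z_p$ to $x_a+z$. These segments have total length at most $C\rho$. The function $g$ is convex, with gradient at most $C\tau$ at their endpoints, and (5) follows. □

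We now allow the threshold to depend on the step. For $\theta=(\theta_j)$, $\Lambda(\theta)$ is the length of the steps with $e_j>\theta_j$, and $\mathrm{Var}\,\theta=\sum_j|\theta_{j+1}-\theta_j|$.

**Lemma 4** *For all $0\le k\le K$ and $n\ge0$, there are constants $B,\delta>0$ such that the following holds whenever $d_{i+1}\le\delta d_i$ for all $i$. Let $\Theta>0$ and $\theta_j\ge\zeta>0$. Suppose that at the start $x_j$ of each step of an interval:*

*(i) no direction of $W_{k+1}$ has slope in $(\theta_j,B\Theta)$;*

*(ii) at most $n$ directions of $W_k$ have slope $<B\Theta$.*

*Then*
$$\Lambda(B\theta)\le B\,[\Lambda(\Theta)+(\Theta+\mathrm{Var}\,\theta)/d_k].$$

**Proof:** We use induction on $k$, then on $n$. For $k=0$, (i) gives the result with $B=2$. Let $k\ge1$. Take $B_0\ge 2$ larger than the constant of (P3), and valid for the cases $(k-1,|\mathcal U|)$ and $(k,n-1)$. The latter is vacuous when $n=0$.

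We shall fix, in this order, $R$ large, $\kappa\le1/R$ small, $G$ large, $B$ large and $\delta$ small. Constants $C$ depend on none of these. Constants $C'$ may depend on $R,\kappa,G$.

*Step 1: a gap in the slopes.* The result is trivial if $\Theta<\zeta$. Otherwise, after cutting, we may assume $\Lambda(\Theta)\le\Theta/d_k$, and it suffices to prove
$$\Lambda(B\theta)\le C'(\Theta+\mathrm{Var}\,\theta)/d_k. \tag{6}$$
By Lemma 3, slopes in $W_k$ vary by at most $C\Theta$. The pigeonhole principle gives $\Theta'\in[\Theta,C'\Theta]$ such that each direction of $W_k$ has slope either always $\le\Theta'$ or always $\ge G\Theta'$. Let $S$ be the set of the former, and let $s_j$ be their largest slope at $x_j$ (zero if $S$ is empty).

For large $B$, (ii) gives $|S|\le n$, and (i) shows that slopes in $S\cap W_{k+1}$ are at most $\theta_j$. We may thus replace $\theta_j$ by $\min(\theta_j,\Theta')$. For large $G$, (P1) shows that $S\cap W_{k+1}$ spans $\mathrm{span}(S)\cap W_{k+1}$.

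Every scale $\sigma$ used below is at most $2\Theta'/\kappa$. We take $G$ so large that any direction of $W_k$ with slope at most $CR\sigma$ belongs to $S$. Put
$$c=1/(4B_0),\qquad \tau=2B_0\kappa\sigma,\qquad \beta=B_0R\sigma,$$
so that $\tau\le c\sigma\le\beta$ for small $\kappa$. On any interval where $s_j\ge\sigma/4$, the case $(k,n-1)$ applies with upper threshold $c\sigma$. For any thresholds $\theta'\ge\theta$, it gives
$$\Lambda(B_0\theta')\le B_0[\Lambda(c\sigma)+(\sigma+\mathrm{Var}\,\theta')/d_k]. \tag{7}$$

*Step 2: one scale.* Suppose that $s_a\le\sigma$, that $s_j\ge\sigma/4$ for $a<j<b$, and that on $[a,b)$ we have $\theta_j\le2\kappa\sigma$ and $\Lambda(\beta)\le\kappa\sigma/d_k$. We claim that
$$\Lambda(c\sigma)\le C\sigma/d_k\qquad\text{and}\qquad s_b\le R\sigma. \tag{8}$$

A step of edge $e\in(\tau,\beta]$ has its direction outside $W_{k+1}$, so its length is at most $Ce/d_k$. Use this for the first step, and (7) with $\theta'=2\kappa\sigma$ for the others, to get
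$$\Lambda(\tau)\le C[\Lambda(c\sigma)+\sigma/d_k]. \tag{9}$$
We prove (8) by induction on $b$. Applying (8) and (9) to $[a,b-1)$ and adding the last step gives $\Lambda(\tau)\le C'\sigma/d_k$. This is at most $\tau/d_{k+1}$ for small $\delta$. So Lemma 3 applies both to $(k,\beta)$ and to $(k+1,\tau)$. It gives $z\in\mathrm{span}(S)$ and $z'\in\mathrm{span}(S\cap W_{k+1})$ respectively, with
$$\rho\le2\kappa\sigma/d_k\quad(\text{for small }\delta),\qquad \rho'=\Lambda(\tau)+\tau/d_k.$$

Put $y=x_a+z'$, $v=z-z'$ and $E=\sum_{i\ge k}d_i\|v_{(i)}\|^2$. By (4), $\|v\|\le C(\rho+\rho')$. Split $v$ as in (P2). At $x_a$, slopes are at most $C\sigma$ on $\mathrm{span}(S)$, and at most $C\tau$ on its intersection with $W_{k+1}$. With (3) for $z'$, this gives
$$|\langle\nabla f(y),v\rangle|\le C\sigma\sqrt{E/d_k}+C\tau\|v\|.$$
By (2), $f(y+v)\ge f(y)+\langle\nabla f(y),v\rangle+E/(2A)$. Therefore
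$$f(y)-f(y+v)\le C\sigma^2/d_k+C\tau(\rho+\rho')-E/(4A).$$
On the other hand, (P3) and the two instances of (5) give
$$\frac\sigma C[\Lambda(c\sigma)-\Lambda(\beta)]\le\Gamma(\beta)-\Gamma(\tau)\le f(y)-f(y+v)+C\beta\rho+C\tau\rho'.$$
Combining these with (9) and $R\kappa\le1$, we obtain
$$\sigma\Lambda(c\sigma)+E\le C\sigma^2/d_k+C\kappa\sigma\Lambda(c\sigma).$$
For small $\kappa$, the last term is absorbed. This proves the first part of (8), and $E\le C\sigma^2/d_k$. Passing from $x_a$ to $y$, then to $y+v$, then to $x_b$, we get
$$s_b\le\sigma+C\tau+C\sqrt{d_kE}+Cd_k\rho\le C\sigma.$$
We take $R\ge1$ to be this last constant.

*Step 3: summing over scales.* Let $\mu_j=s_j+\theta_j/\kappa$, and split the interval into phases. A phase starting at $a$ has scale $\sigma=\mu_a$. Its steps of edge $>\beta$ are called *big*. Its *cost* up to time $b$ is $d_k\Lambda(\beta)$ on $[a,b)$, plus the variation of $\theta$ from $a$ to $b$. The next phase starts at the first $b$ where $\mu_b<\sigma/2$ or the cost exceeds $\kappa\sigma/8$.

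Remove the last step of a phase if it is big. On what remains, the hypotheses of Step 2 on $\theta$ and $\Lambda(\beta)$ hold. Applying (8) from the latest time at which $s\le\sigma$, we get $s_j\le R\sigma$ there, endpoint included. A removed step raises $s$ by at most $Cd_k$ times its length. So the next scale is at most $\sigma/2$, or at most $C'$ times the cost. Let $\Sigma$ be the sum of the scales, and $\Phi$ the total length of the big steps. Summing over phases gives
$$\Sigma\le C'(\Theta+\mathrm{Var}\,\theta+d_k\Phi).$$
Now apply the case $k-1$, with threshold $R\sigma$ on each phase. These thresholds have variation at most $2R\Sigma$, so
$$d_k\Phi\le B_0[\Theta+\delta(\Theta+2R\Sigma)].$$
For small $\delta$, the two inequalities give $\Sigma+d_k\Phi\le C'(\Theta+\mathrm{Var}\,\theta)$.

It remains to bound $\Lambda(B\theta)$ on each phase. If some $\theta_j\ge\kappa\sigma/4$, then all $\theta_j\ge\kappa\sigma/8$, and for large $B$ only big steps count. Otherwise $s_j\ge\sigma/4$ throughout the phase. Then (7) and (8) bound $\Lambda(B\theta)$ by $C[\Lambda(\beta)+(\sigma+\mathrm{Var}\,\theta)/d_k]$. Summing gives (6). □

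**Lemma 5** *Suppose $d_i/A\le f_i''\le Ad_i$ for each coordinate $i$, with arbitrary $d_i>0$. There is $C$, depending only on $\mathcal D$ and $A$, such that for every $\zeta$-path and every $\Theta>0$,*
$$\Lambda(C\zeta)\le C[\Lambda(\Theta)+\Theta/\min_id_i].$$

**Proof:** Start with one layer per coordinate, sorted by $d_i$. Take $\delta$ from Lemma 4 for $(K,|\mathcal U|)$, where (i) and (ii) always hold. If some $d_{k+1}>\delta d_k$, merge these two layers, keep the value $d_{k+1}$, replace $A$ by $A/\delta$, and start again. The process stops, and only finitely many partitions and values of $A$ can occur. Apply Lemma 4 with $\theta_j=\zeta$. The case $\zeta=0$ follows by a limit. □

## 6 ULS: counting the large edges

We now prove Theorem 2. We may assume that the run is finite and that $\inf\psi=0$. A run is a $0$-path for $\varepsilon$. To apply Section 5 on an interval, we extend each term $\psi(x_i)$ quadratically outside the range of $x_i$ on that interval.

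Constants now depend on $M$ and $\psi$. We shall fix $\nu$ small, then $c$ small. Constants $C,C_1,C_2$ depend on neither, while $O(\cdot)$ may depend on both.

An interval is *frozen* on a set of examples $\mathcal F$ if there are numbers $\omega_i\ge\omega\ge c\eta$ such that, throughout the interval,
$$w_i\in[\omega_i,3\omega_i]\ \ (i\in\mathcal F),\qquad w_i\le\nu\omega\ \ (i\notin\mathcal F),\qquad \Lambda(\nu\omega)\le\nu\omega^{1-q}.$$
Examples outside $\mathcal F$ are *free*. The whole run is frozen on $\emptyset$, with $\omega$ a large constant. We shall split each frozen interval into intervals frozen on larger sets, and count these with a potential.

*Step 1: the free weights cannot grow much.* Fix a time $a$ in a frozen interval. Let $\zeta\le m\nu\omega\le\omega$ be the largest total free weight from $a$ to the end of the interval. Project this part of the run on the coordinates $\mathcal F$.

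Steps that do not move these coordinates have edge at most $\zeta$. The others form a $C\zeta$-path. Their lengths change by bounded factors, and their edges by bounded factors and an additive $C\zeta$. Lemma 5, with $d_i=\omega_i^q$ and $\Theta=C\nu\omega$, gives a constant $C_1\ge1$ such that
$$\Lambda(C_1\zeta)\le C\nu\omega^{1-q}. \tag{10}$$

If $C_1\zeta\le\eta$, we call this part of the interval *terminal*. As $\psi''$ is bounded on $\mathbb I$, a step of edge $>\eta$ has length at least $\eta/C$. By (10), a terminal part contains $O(\eta^{-q})$ such steps.

Otherwise, make each example of $\mathcal F$ a layer, and put all the free examples in a last layer $k$, with $d_k=\zeta^q$. For small $\nu$, (10) lets us apply Lemma 3 with $\tau=C_1\zeta$ and $\rho\le C\nu\zeta^{1-q}$. Let $P_j$ be the total loss of the free examples. From (4), (5) and convexity, on every $[a,j)$,
$$P_j+\Gamma(C_1\zeta)\le P_a+C\nu\zeta^{2-q}.$$
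By (1), $\max_{j\ge a}P_j\asymp\zeta^{2-q}$. So, for small $\nu$,
$$\max_{i\notin\mathcal F}w_{a,i}\ge\zeta/C\qquad\text{and}\qquad\Gamma(C_1\zeta)\le C\zeta^{2-q}. \tag{11}$$

*Step 2: freezing more examples.* In the nonterminal case, let a *window* run from $a$ until the largest free weight first falls to half its initial value or less, or until the interval ends. Repeating Step 1 at its end, we split the frozen interval into windows, possibly followed by a terminal part.

Consider the steps of a window with edge in $(c\zeta,C_1\zeta]$. Those that move only free examples meet curvature at most $C\zeta^q$, so each gains at least $c^2\zeta^{2-q}/C$. By (11), there are $O(1)$ of them. Along any other such step, the curvature varies by a bounded factor, so the gain is at least $c\zeta/C$ times the length. These steps have total length $O(\zeta^{1-q})$.

Together with (10), this lets us cut the window into $O(1)$ single steps and $O(1)$ pieces with $\Lambda(c\zeta)\le c\zeta^{1-q}$. We include the last step of the window among the single steps. By Lemma 3, the free weights vary by at most $Cc\zeta$ on each piece.

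Let $v\ge\zeta/C$ be the largest free weight at the start of a piece. For one of the values $\omega'=(v/2)(\nu/4)^p$, $0\le p\le m$, no free weight starts in $(\nu\omega'/2,2\omega')$. Add to $\mathcal F$ the free examples that start at weight at least $2\omega'$. There is at least one. For small $c$, the piece is frozen on this larger set, with parameter $\omega'$.

*Step 3: the effect of a single step.* Let $\ell_p$ be the logarithm of the maximum of $\eta$ and the $p$-th largest weight. We claim that, in any step,
$$\text{rise of }\ell_p\le C_2\Big(1+\sum_{p'<p}(\text{drop of }\ell_{p'})_+\Big). \tag{12}$$

Suppose that $\ell_p$ rises. Let $v$ and $v'$ be the largest weights among the examples that move, before and after the step. Then $v'$ exceeds both $\eta$ and the former $p$-th largest weight. By [LC], some weight falls and ends at $v'/C$ or above. So the length of the step is at most
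$$C\int_{v'/C}^{v}t^{-q}\,dt\le Cv'^{\,1-q}\log(Cv/v').$$
The logarithm of a rising weight grows at speed at most $Cv'^{\,q-1}$. Hence $\ell_p$ rises by at most $C\log(Cv/v')$.

For each $t\in(v',v)$, the number $p'$ of weights above $t$ is initially less than $p$, and it decreases during the step. So $\ell_{p'}$ drops across $\log t$. The drops in (12) thus sum to at least $\log(v/v')$, which proves the claim.

*Step 4: the potential.* We construct constants $\lambda_p\ge C_2\sum_{p'>p}\lambda_{p'}$ and $D_n$ with the following property, where $\Psi_n=\sum_{p>n}\lambda_p\ell_p$. On any interval frozen on $n$ examples, the number $N$ of edges above $\eta$ satisfies
$$\eta^qN\le(\text{drop of }\Psi_n)+D_n. \tag{13}$$
On such an interval, $\ell_1,\dots,\ell_n$ vary by at most $\log3$.

For $n=m$, the interval is terminal and (13) holds. Let $n<m$, and assume (13) for all larger $n$. Implicit constants may now depend on $\lambda_{n+2},\dots,\lambda_m$ and $D_{n+1},\dots,D_m$, which are already chosen.

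On each piece from Step 2, and on the terminal part, $\eta^qN$ is at most the drop of $\Psi_{n+1}$ plus $O(1)$. For a single step, (12) and the condition on the $\lambda_p$ give the same bound, with an extra term $O((\text{drop of }\ell_{n+1})_+)$.

Let $D$ be the drop of $\ell_{n+1}$ over the whole interval. By (11), $D\ge-C$. Within a window, $\ell_{n+1}$ stays within $O(1)$ of its initial value, except that it may drop further in the last step. Each window but the last at least halves the largest free weight, which starts above $\eta/C$. So there are $O(1+D_+)$ windows, and the extra terms also sum to $O(1+D_+)$. Hence
$$\eta^qN\le(\text{drop of }\Psi_{n+1})+O(1+D_+).$$
Choosing $\lambda_{n+1}$ large, and then $D_n$ large, gives (13).

Finally, take $n=0$. Each $\ell_p$ lies between $\log\eta$ and a constant, so the drop of $\Psi_0$ is $O(\log(1/\eta))$. This proves Theorem 2. □

## 7 Lower bounds

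The first instance below is of the kind proposed by Schapire [13] and analyzed for the exponential and logistic losses in [11, 15]. The second couples two copies of it.

**Theorem 3** *Let $\psi$ have order $q$.*

*(a) There is a $3\times2$ matrix on which alternating the features gives $\Omega(\eta^{-q})$ edges above $\eta$, and $\varepsilon-\varepsilon^*=\Omega(k^{-(2-q)/q})$ after $k$ sweeps.*

*(b) If $q=1$, there is a $6\times4$ matrix on which, for every small $\eta$, some run with $|\mathcal T_j|=1$ has $\Omega(\eta^{-1}\log(1/\eta))$ edges above $\eta$.*

**Proof:** We describe the matrices before normalization.

(a) Take margins $(u,-u,t)$, with $u=\alpha_1-\alpha_2$ and $t=\alpha_1+\alpha_2$. Let $v$ be the third weight. After a step on feature 1 or 2, [LC] reads $\psi'(u)-\psi'(-u)=v$ or $-v$, respectively. As $\pm u\in\mathbb I$, $u$ is bounded, and so $|u|\asymp v$.

Each step after the first thus has edge $2v/\sqrt3$, raises $t$ by an amount $\asymp v$, and lowers $v$ by at most $Cv^{1+q}$. Hence $v\ge j^{-1/q}/C$ after $j$ steps. The gap is at least $\psi(t)-\inf\psi\asymp v^{2-q}$. Both claims follow.

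(b) Take margins $(u,-u,t-s,u',-u',s)$, with $u'=\alpha_3-\alpha_4$ and $s=\alpha_3+\alpha_4$. All steps have bounded length, since $u$ and $u'$ are bounded. Let $L\asymp\log(1/\eta)$ satisfy $-\psi'(L)=\eta$. Alternate features 1 and 2 until $t\ge L$. Then, as long as $t<2L-2$, repeat the following two stages.

1. Alternate features 3 and 4 until $t-s<L-1$. This eventually happens, because alternating minimization of this smooth, strictly convex, coercive function of two variables converges to its minimizer, where $s=t/2$. At that time, $t-s\ge L-C$.
2. Alternate features 1 and 2 until $t-s\ge L$. As in (a), these steps have length $O(\eta)$, and all but the first have edge above $\eta$. There are $\Omega(1/\eta)$ of them.

Each repetition raises $t$ by at most a constant, so there are $\Omega(L)$ repetitions. □

## Conclusion

For losses of order $q$, the exponent that governs the edges of ULS is $q$ rather than 2, in whatever order single features are supplied. For the exponential and logistic losses, the $O(1/k)$ rates of [11, 15] imply $O(1/\eta)$ edges above $\eta$ under greedy selection. In the worst case, giving up all control of the order thus costs exactly one logarithmic factor.

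The constant of Theorem 2 depends on $M$ and may be very large, so the explicit bound of [12] remains preferable for moderate $\eta$. We leave open the size of this constant, the need for the logarithm when $q>1$, and the extension of Theorem 2 to blocks of features.

## References

[1] I. Amemiya and T. Ando. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)*, 26, 1965.

[2] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *J. Am. Stat. Assoc.*, 101, 2006.

[3] H. Bauschke and J. Borwein. Legendre functions and the method of random Bregman projections. *J. Convex Analysis*, 4, 1997.

[4] M. Collins, R. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. In *COLT*, 2000.

[5] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements. arXiv preprint, 2019.

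[6] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. arXiv:1310.6957, 2013.

[7] K. Kiwiel. Free-steering relaxation methods for problems with strictly convex costs and linear constraints. *Math. Oper. Res.*, 22, 1997.

[8] Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.*, 72, 1992.

[9] Y. Mansour, R. Nock, and R. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

[10] R. Meshulam. On products of contractions. *Discrete Math.*, 154, 1996.

[11] I. Mukherjee, C. Rudin, and R. Schapire. The rate of convergence of AdaBoost. *JMLR*, 14, 2013.

[12] R. Nock and F. Nielsen. On the efficient minimization of classification calibrated surrogates. In *NIPS*, 2008.

[13] R. Schapire. The convergence rate of AdaBoost. In *COLT*, 2010.

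[14] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.

[15] M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 13, 2012.

[16] M. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38, 1990.

[17] S. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, 74, 1996.

[18] G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.
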